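# Breakpoint searching without convexity: a local minimizer of the continuous quadratic knapsack problem in O(n + k log k) time

Claude

*Autonomous unpublished manuscript*

**Abstract** The separable continuous quadratic knapsack problem with $n$ variables is solvable in $O(n)$ time when its objective is convex. We remove the convexity assumption. If the bounds are finite and $k$ diagonal coefficients are negative, a deterministic breakpoint search finds an exact local minimizer in $O(n+k\log k)$ arithmetic operations and comparisons. Its value exceeds the global minimum by at most a quantity determined by a single concave term. The best earlier time bound known to us is $O(n\log^2 n)$. We also prove that algebraic decision trees of fixed degree need $\Omega(k\log k)$ tests, even if they are randomized and only seek a Karush–Kuhn–Tucker point.

**Keywords** Quadratic programming · Separable programming · Nonconvex programming · Local minimizer · Lower bound

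**Mathematics Subject Classification** 90C20 · 90C26 · 68Q17

## 1 Introduction

We study the *continuous quadratic knapsack problem*

$$P:\quad \min\ f(x):=\tfrac12x^{\mathrm T}Dx-a^{\mathrm T}x\quad\text{s.t.}\quad b^{\mathrm T}x=r,\quad l\le x\le u, \tag{1.1}$$

with $a,b,d,l,u\in\mathbb R^n$, $r\in\mathbb R$ and $D=\operatorname{diag}(d)$. We put no sign condition on $d$, and let $k$ be the number of its negative entries. We assume that $P$ is feasible and write $f_*$ for its optimal value. Time means the number of arithmetic operations and comparisons on real numbers.

The problem arises in resource allocation, where negative entries of $d$ model economies of scale. For $d>0$ it is solved in $O(n)$ time by searching the breakpoints of the dual function. This goes back to Brucker [4] and Calamai and Moré [5]. Kiwiel [10] gave a general framework for such searches and corrected several published ones. Later methods, such as [6,7,11], also require convexity.

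Without convexity, global minimization is NP-hard [13,14], so one asks for a local minimizer. Moré and Vavasis [13] find one in $O(n\log n)$ time when $d<0$. For general $d$, the best bound known to us is the $O(n\log^2n)$ of Vavasis [16].

This paper extends the linear time result of [10] to arbitrary $d$. There are three results.

1. A deterministic breakpoint search finds a local minimizer of $P$ in $O(n+k\log k)$ time, with no nondegeneracy assumption (Theorem 4.3). The time is linear whenever $k=O(n/\log n)$. For $k=0$ local minimizers are global, and we recover the result of [10].
2. Within the same time bound, the local minimizer can be made to satisfy (Theorem 5.1)
$$f(x)\le f_*+\tfrac14\max_{i:\,d_i<0}|d_i|(u_i-l_i)^2. \tag{1.2}$$
3. For every $k\le n$, the term $k\log k$ is necessary for algebraic decision trees of fixed degree (Theorem 6.1). For given $d$ and $b$, our algorithm is such a tree, of degree one.

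The difficulty is that a concave variable is locally optimal at *both* of its bounds for a whole interval of multipliers. A trial multiplier therefore does not determine a primal point, and it gives no obvious search direction. We show that all variables that are ambiguous at the trial multiplier, except one, can be fixed permanently.

Section 2 collects optimality conditions. The algorithm is stated in Sect. 3, and its last phase and running time are treated in Sect. 4. Section 5 proves (1.2), and Sect. 6 proves the lower bound. Section 7 compares the algorithm with other methods.

## 2 Basic properties of the problem

Let $f_i(z):=\frac12d_iz^2-a_iz$. A variable with $b_i=0$ or $l_i=u_i$ can be set to a global minimizer of $f_i$ on $[l_i,u_i]$ and removed. Taking $b_ix_i$ as a new variable preserves both the sign of $d_i$ and the product $|d_i|(u_i-l_i)^2$. Leaving aside the case of a single feasible point, we may thus assume

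$$b_i=1,\qquad w_i:=u_i-l_i>0\quad\text{for all } i,\qquad \sum_il_i<r<\sum_iu_i .$$

We write $w(S):=\sum_{i\in S}w_i$, $K:=\{i:d_i<0\}$ and $C:=\{i:d_i\ge0\}$.

A feasible $x$ is a *KKT point with multiplier* $t$ if $f_i'(x_i)\ge t$ whenever $x_i<u_i$, and $f_i'(x_i)\le t$ whenever $x_i>l_i$. (Our $t$ is the negative of the multiplier in [10].) For $P$, the characterization of local minimizers of quadratic programs due to Majthay [12] and Contesse [8] reads as follows.

**Fact 2.1** A KKT point $x$ with multiplier $t$ is a local minimizer iff $\sum_id_ih_i^2\ge0$ for every $h$ such that $\sum_ih_i=0$, $h_i\ge0$ if $x_i=l_i$, $h_i\le0$ if $x_i=u_i$, and $h_i=0$ if $f_i'(x_i)\ne t$.

For $i\in K$, let

$$\alpha_i:=f_i'(l_i),\qquad \beta_i:=f_i'(u_i)=\alpha_i-|d_i|w_i,\qquad \gamma_i:=\tfrac12(\alpha_i+\beta_i).$$

Thus $\gamma_i$ is the slope of the chord of $f_i$ over $[l_i,u_i]$. We call $i\in K$ *stable at* $t$ if $x_i=l_i$ and $t<\alpha_i$, or $x_i=u_i$ and $t>\beta_i$. The *right key* of $i\in K$ is $(\alpha_i,d_i,i)$, and its *left key* is $(-\beta_i,d_i,i)$. Keys are compared lexicographically. The reflection $(x,t)\mapsto(-x,-t)$ exchanges lower with upper bounds and right with left keys, and we use it to omit symmetric cases.

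For $i\in C$, the *responses* to $t$ are the minimizers of $f_i(z)-tz$ over $[l_i,u_i]$. They form an interval $X_i(t)=[x_i^-(t),x_i^+(t)]$. For $i\in K$ we define responses in the same way, with $f_i$ replaced by its chord.

The functions $x_i^\pm$ are nondecreasing and piecewise affine, $x_i^-$ is left-continuous, and $x_i^+$ is right-continuous. Their *breakpoints* are $f_i'(l_i)$ and $f_i'(u_i)$ for $i\in C$, and $\gamma_i$ for $i\in K$. For $i\in K$, both values $x_i^\pm(t)$ are bounds and are stable at $t$.

Given $x$ and $t$, let

$$\kappa^-:=\sum_{i\in C:\ f_i'(x_i)=t,\ x_i>l_i}\frac1{d_i},\qquad \kappa^+:=\sum_{i\in C:\ f_i'(x_i)=t,\ x_i<u_i}\frac1{d_i},$$

with $1/0:=\infty$. The next lemma lists the kinds of local minimizers that we shall produce; cf. the conditions in [13,16].

**Lemma 2.2** *Let $x$ be feasible, with $x_i\in X_i(t)$ for all $i\in C$. Then $x$ is a local minimizer in each of the following cases.*

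(a) *Every $i\in K$ is stable at $t$.*

(b) *Some $c\in K$ has $f_c'(x_c)=t$, the rest of $K$ is stable at $t$, and $\kappa^-,\kappa^+\le1/|d_c|$.*

(c) *Every unstable $i\in K$ has $x_i=l_i$ and $\alpha_i=t$, and $\kappa^-\le1/|d_c|$, where $c$ maximizes $|d_i|$ over these $i$.*

(d) *Every unstable $i\in K$ has $x_i=u_i$ and $\beta_i=t$, and $\kappa^+\le1/|d_c|$, where $c$ maximizes $|d_i|$ over these $i$.*

*Proof* In each case $x$ is a KKT point with multiplier $t$. A vector $h$ as in Fact 2.1 vanishes on the stable variables, which settles (a).

In the other cases the nonzero $h_i$ with $i\in K$ have a common sign. Hence $\sum_{i\in K}|d_i|h_i^2\le|d_c|z^2$, where $z:=\sum_{i\in K}h_i$. If $z=0$, we are done. If $z>0$, we are in case (b) or (c). The negative $h_i$ with $i\in C$ then sum to at most $-z$, and their indices are counted in $\kappa^-$. The Cauchy–Schwarz inequality gives $z^2\le\kappa^-\sum_{i\in C}d_ih_i^2$, so $\sum_id_ih_i^2\ge0$. The case $z<0$ is symmetric. □

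## 3 The breakpoint searching algorithm

We first describe the treatment of the variables that are ambiguous at a trial multiplier $\hat t$. Let $F\subset K$ satisfy $\beta_i<\hat t<\alpha_i$ for all $i\in F$. Suppose the variables outside $F$ have been given values such that

$$e:=r-\sum_{i\notin F}x_i-\sum_{i\in F}l_i\ge0,\qquad s:=\sum_{i\notin F}x_i+\sum_{i\in F}u_i-r\ge0. \tag{3.1}$$

For $i\in F$, let $\xi_i:=(\alpha_i-\hat t)/|d_i|$ and $\eta_i:=(\hat t-\beta_i)/|d_i|$. These numbers are positive, $\xi_i+\eta_i=w_i$, and $f_i'(l_i+\xi_i)=\hat t$. The following procedure returns either a feasible point, or a *critical variable* $c$ and an interval $[p,q]$.

**Procedure 3.1**

STEP P1. If $e=0$, put all of $F$ at lower bounds and return "feasible". If $s=0$, put all of $F$ at upper bounds and return "feasible".

STEP P2. Let $j$ have the largest right key in $F$, and $j'$ the largest left key. A right move is *allowed* if $s>\eta_j$, and a left move is allowed if $e>\xi_{j'}$. If neither is allowed, return $c:=j$ and $[p,q]:=[\beta_c,\alpha_c]$. Otherwise make any allowed move.

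STEP P3 (*Right move*). If $s\ge w_j$, set $x_j:=l_j$, $s:=s-w_j$, $F:=F\setminus\{j\}$ and go to Step P1. Otherwise put $F\setminus\{j\}$ at upper bounds, and return $c:=j$ and $[p,q]:=[\hat t,\alpha_c]$.

STEP P4 (*Left move*). If $e\ge w_{j'}$, set $x_{j'}:=u_{j'}$, $e:=e-w_{j'}$, $F:=F\setminus\{j'\}$ and go to Step P1. Otherwise put $F\setminus\{j'\}$ at lower bounds, and return $c:=j'$ and $[p,q]:=[\beta_c,\hat t]$.

**Lemma 3.2** *Procedure 3.1 takes $O(1+|F|\log(|F|+1))$ time. If it returns $c$, then all other variables of the initial set $F$ have been put at bounds, and*

$$y:=r-l_c-\sum_{i\ne c}x_i \tag{3.2}$$

*satisfies $0<y<\xi_c$, $y=\xi_c$ or $\xi_c<y<w_c$ for a return from Step P3, P2 or P4, respectively.*

*Proof* Once $F$ is sorted by both keys, the moves take linear time in total. They preserve (3.1), so $e+s=w(F)$. In particular $F\ne\emptyset$ at Step P2.

If no move is allowed, then $w(F)\le\xi_{j'}+\eta_j$. This forces $F=\{j\}$ and $y=e=\xi_j$. At a return from Step P3 we have $y=w_c-s$ and $\eta_c<s<w_c$. At a return from Step P4 we have $y=e$ and $\xi_c<e<w_c$. □

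The algorithm maintains a bracket $(t_L,t_U)$ and a set $R\subset K$ of undecided variables. The other variables of $K$ are *fixed* at bounds. Let

$$g^\pm(t):=\sum_{i\text{ fixed}}x_i+\sum_{i\in C\cup R}x_i^\pm(t), \tag{3.3}$$

with the values at $\pm\infty$ taken as limits. A critical variable $c$ is temporarily neither fixed nor in $R$. We then also use

$$H^\pm(t):=\frac{a_c+t}{d_c}+g^\pm(t)-r. \tag{3.4}$$

The first term is the point where $f_c'$ equals $t$. It is $l_c$ for $t=\alpha_c$ and $u_c$ for $t=\beta_c$.

**Algorithm 3.3**

STEP 0 (*Start*). Set $R:=K$, $t_L:=-\infty$, $t_U:=\infty$. Choose any $\hat t\in\mathbb R$ and go to Step 2.

STEP 1 (*Trial multiplier*). Let $T$ be the multiset of breakpoints of $C\cup R$ in $(t_L,t_U)$. If $T=\emptyset$, solve the affine equation $g^+(t)=r$ in $(t_L,t_U)$, give $C$ its responses to $t$, and stop. Otherwise let $\hat t$ be a median of $T$.

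STEP 2 (*Range test*). Move the set $F:=\{i\in R:\beta_i<\hat t<\alpha_i\}$ out of $R$. If $g^+(\hat t)+\sum_{i\in F}u_i<r$, fix $F$ at upper bounds and go to Step 5. If $g^-(\hat t)+\sum_{i\in F}l_i>r$, fix $F$ at lower bounds and go to Step 6.

STEP 3 (*Balancing*). Give $C\cup R$ responses to $\hat t$ for which (3.1) holds, and run Procedure 3.1. If it returns "feasible", stop. Otherwise keep in $R$ only those $i$ for which $[\beta_i,\alpha_i]\subset[p,q]$ and both keys are smaller than those of $c$. Fix all variables of $K\setminus(R\cup\{c\})$ at their current values.

STEP 4 (*End test*). If $H^-(q)>0$, fix $x_c:=l_c$, set $t_U:=q$ and go to Step 5. If $H^+(p)<0$, fix $x_c:=u_c$, set $t_L:=p$ and go to Step 6. Otherwise run Procedure 4.1 below and stop.

STEP 5 (*Raising $t_L$*). If $g^+(\hat t)\ge r$, increase the variables $i\in C$ within $X_i(\hat t)$ until $x$ is feasible, and stop. Otherwise set $t_L:=\hat t$, fix all $i\in R$ with $\alpha_i\le\hat t$ at upper bounds, and go to Step 1.

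STEP 6 (*Lowering $t_U$*). If $g^-(\hat t)\le r$, decrease the variables $i\in C$ within $X_i(\hat t)$ until $x$ is feasible, and stop. Otherwise set $t_U:=\hat t$, fix all $i\in R$ with $\beta_i\ge\hat t$ at lower bounds, and go to Step 1.

*Remark 3.4* (a) After Step 2, each $i\in R$ has a unique response to $\hat t$. It is $u_i$ if $\alpha_i\le\hat t$, and $l_i$ if $\beta_i\ge\hat t$. The responses required in Step 3 exist because both tests of Step 2 have failed.

(b) At Step 4 we have $H^-(\hat t)\le\xi_c-y\le H^+(\hat t)$. By Lemma 3.2,

$$H^+(p)>0\ \text{ if } p=\hat t,\qquad H^-(q)<0\ \text{ if } q=\hat t. \tag{3.5}$$

Hence Step 4 can lead to Step 5 only if $q=\alpha_c$. In that case Step 5 starts from a point whose sum is $r-y<r$. Step 6 is symmetric.

**Lemma 3.5** *The following hold after Step 0 and whenever Step 1 is entered.*

(A) *$[\beta_i,\alpha_i]\subset[t_L,t_U]$ for all $i\in R$.*

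(B) *A variable fixed at $l_i$ has $\alpha_i\ge t_U$ and a larger right key than every member of $R$. A variable fixed at $u_i$ has $\beta_i\le t_L$ and a larger left key than every member of $R$.*

(C) *$g^+(t_L)<r<g^-(t_U)$.*

*When Step 4 is entered, (A) and (B) hold with $p,q$ in place of $t_L,t_U$, and moreover:*

(D) *If $q=\alpha_c$, the variables fixed at lower bounds have larger right keys than $c$. If $p=\beta_c$, those fixed at upper bounds have larger left keys than $c$.*

*Proof* Properties (A)–(C) hold after Step 0. Suppose they hold at the start of an iteration.

At Step 4, property (A) holds by construction. For (B) and (D), by symmetry it suffices to consider a variable $i$ fixed at $l_i$. If it was fixed in an earlier iteration, the claims follow because $c$ belonged to $R$ and $[p,q]\subset[t_L,t_U]$. Otherwise $\alpha_i>\hat t$, which suffices when $q=\hat t$.

When $q=\alpha_c$, there are two possibilities for a newly fixed $i$. If it was removed from $F$ by a right move, its right key exceeds that of $c$. If it was dropped from $R$ at the end of Step 3, then $\beta_i\ge\hat t$. Thus $\beta_i\ge p$ and its left key is smaller than that of $c$, so it was dropped because its right key is larger. This proves (B) and (D) at Step 4.

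Now suppose Step 5 returns to Step 1. The variables fixed at upper bounds in this iteration have $\beta_i<\hat t$, and those left in $R$ have $\beta_i\ge\hat t$. This gives (A) and (B) for the new bracket.

On entering Step 5 we have $g^-(t_U)>r$, by the test of Step 4 if that step was executed, and by the old (C) otherwise. Here we use that fixing at $u_i$ a variable with $\alpha_i\le t_U$ does not change $g^-(t_U)$. The fixing in Step 5 changes neither $g^-(t_U)$ nor $g^+(\hat t)$, and $g^+(\hat t)<r$. Hence (C) holds. Step 6 is symmetric. □

## 4 The final search

Suppose Step 4 finds $H^+(p)\ge0\ge H^-(q)$. Between breakpoints, $H^+$ and $H^-$ agree with an affine function, which we denote by $H$. This function need not be monotone, but all its jumps are upward. So it is continuous at a point where it crosses zero downward, and we look for such a point.

Call $t\in[p,q]$ *falling* if $t=q$, or if $H\le0$ on $(t,t+\varepsilon)$ for some $\varepsilon>0$.

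**Procedure 4.1**

STEP F1. If $p$ is falling, set $t:=p$ and go to Step F3.

STEP F2. Among $p$, $q$ and the breakpoints of $C\cup R$ between them, find consecutive points $t_1<t_2$ such that $t_2$ is falling and $t_1$ is not. To do so, start from $(t_1,t_2):=(p,q)$ and repeatedly test a median of the breakpoints in $(t_1,t_2)$. If $H$ has a zero in the final interval $(t_1,t_2)$, let $t$ be this zero. Otherwise set $t:=t_2$.

STEP F3. Set $x_c:=(a_c+t)/d_c$. For $i\in C\cup R$, set $x_i:=x_i^+(t)$ if $t<q$, and $x_i:=x_i^-(t)$ if $t=q$.

**Lemma 4.2** *Procedure 4.1 produces a local minimizer of $P$.*

*Proof* In Step F2 the function $H$ is affine on $(t_1,t_2)$ and positive just to the right of $t_1$. Hence in all cases $H\ge0$ just to the left of $t$ if $t>p$, and $H\le0$ just to the right of $t$ if $t<q$. The variables of $R$ are stable at $t$.

Suppose $p<t<q$. Then $0\le H^-(t)\le H^+(t)\le0$. So $x$ is feasible, and no variable with $d_i=0$ has its breakpoint at $t$. The left and right slopes of $H$ at $t$ are $1/d_c+\kappa^-$ and $1/d_c+\kappa^+$, and both are nonpositive. The fixed variables are stable at $t$ by (B). Thus Lemma 2.2(b) applies.

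Suppose $t=q$. Then $H^-(q)=0$, so $x$ is feasible, and $q=\alpha_c$ by (3.5). Variables with $d_i=0$ and breakpoint $q$ are at their lower bounds. Hence the left slope of $H$ at $q$ is $1/d_c+\kappa^-$, and it is nonpositive. By (B), an unstable fixed variable has $x_i=l_i$ and $\alpha_i=q$. By (D), it also has $|d_i|\le|d_c|$. Thus Lemma 2.2(c) applies.

If $t=p$, the symmetric argument leads to Lemma 2.2(d). □

Let $\omega\le k$ be the largest number of intervals $(\beta_i,\alpha_i)$, $i\in K$, that have a common point.

**Theorem 4.3** *Algorithm 3.3 terminates with a local minimizer of $P$ in $O(n+k\log(\omega+1))$ time, and hence in $O(n+k\log k)$ time.*

*Proof* If $T=\emptyset$ at Step 1, then $R=\emptyset$ by (A), and the affine equation has a solution in $(t_L,t_U)$ by (C). At a stop in Step 1, 3, 5 or 6, the point $x$ is feasible and all of $K$ is stable at the current multiplier, so Lemma 2.2(a) applies. A stop in Step 4 is covered by Lemma 4.2.

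To evaluate $g^\pm$ we use the bookkeeping of [4] and [10, Remark 3.2]. The variables of $C$ with no breakpoint in $(t_L,t_U)$ are merged into one affine function, which also gives their one-sided limits at $t_L$ and $t_U$. Their individual values are computed only at the end. Every other variable of $C\cup R$ has a breakpoint in $T$. With linear time median finding, an iteration therefore takes $O(|T|+1)$ time outside Procedures 3.1 and 4.1.

Initially $|T|\le2n$, and each iteration after the first at least halves $|T|$. So this work totals $O(n)$. The same argument bounds the single call of Procedure 4.1 by $O(n)$.

Finally, a variable that enters $F$ never returns to $R$. The sets passed to Procedure 3.1 are thus disjoint, and each has at most $\omega$ elements. By Lemma 3.2, all calls together take $O(n+k\log(\omega+1))$ time. □

## 5 Controlling the objective value

We now use the choices left open in the first iteration to obtain (1.2).

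Replace $f_i$ by its chord for each $i\in K$. The resulting problem is convex, so Algorithm 3.3 solves it in $O(n)$ time. This gives $\bar t$ and a feasible $\bar x$ with $\bar x_i\in X_i(\bar t)$ for all $i$. By filling the variables with $\gamma_i=\bar t$ one at a time, we may arrange that at most one variable $o\in K$ lies strictly between its bounds. If there is none, then $\bar x$ is a global minimizer of $P$, because the chords underestimate the $f_i$.

Otherwise round $\bar x_o$ to a nearest bound. Call $i\in K$ *low* if its resulting value is $l_i$, and *high* if it is $u_i$. We impose the following rules on the first iteration.

- Step 0 chooses $\hat t:=\bar t$. Since $\bar x$ is feasible, Step 3 is reached.
- Step 3 uses the responses $\bar x_i$ for $i\notin F$.
- Step P2 makes a *preferred* move whenever one is allowed. A right move is preferred if $j$ is low, and a left move is preferred if $j'$ is high.

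**Theorem 5.1** *With these rules, the output $x$ of Algorithm 3.3 satisfies $f(x)\le f_*+\frac14|d_o|w_o^2$.*

*Proof* Let $\psi_i(z)$ be $f_i(z)-\bar tz$ minus its minimum over $[l_i,u_i]$, and let $\Psi(x):=\sum_i\psi_i(x_i)$. On the feasible set, $\Psi\ge0$ and $f-\Psi$ is constant. Hence $f(x)-f_*\le\Psi(x)$. The values assigned outside $F$ in the first Step 3 contribute nothing to $\Psi$.

For $i\in F$, put $A_i:=\alpha_i-\bar t$ and $B_i:=\bar t-\beta_i$. Then $\psi_i(u_i)-\psi_i(l_i)=w_i(A_i-B_i)/2$. A low $i$ has $A_i\ge B_i$, $\psi_i(l_i)=0$ and $\eta_i\le w_i/2$. A high $i$ has $A_i\le B_i$, $\psi_i(u_i)=0$ and $\xi_i\le w_i/2$. Consequently

$$\psi_i(u_i)+B_iz\le A_i(w_i-z)\quad\text{for low } i \text{ and } 0\le z\le\eta_i, \tag{5.1}$$

$$\psi_i(l_i)+A_iz\le B_i(w_i-z)\quad\text{for high } i \text{ and } 0\le z\le\xi_i. \tag{5.2}$$

*The effect of the later steps.* Suppose the first call of Procedure 3.1 returns $c$. Let $x^l$ and $x^u$ be the point at that time, completed by $x_c=l_c$ and $x_c=u_c$, respectively. We claim that one of the following holds:

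$$y\le\xi_c\quad\text{and}\quad\Psi(x)\le\Psi(x^l)+A_cy, \tag{5.3}$$

$$y\ge\xi_c\quad\text{and}\quad\Psi(x)\le\Psi(x^u)+B_c(w_c-y). \tag{5.4}$$

Suppose Step 4 leads to Step 5, or to a final search that ends with $t\ge\bar t$. Then $q=\alpha_c$ by (3.5), so $y\le\xi_c$, and the final multiplier lies in $[\bar t,\alpha_c]$. Hence $x\ge x^l$, the total increase is $y$, and each variable increases only through points where $f_i'\le\alpha_c$. This gives (5.3). The other outcomes give (5.4) by symmetry.

*The first call of Procedure 3.1.* By symmetry, assume that $o$ is low. Let $\delta:=\bar x_o-l_o\in(0,w_o/2]$. Since $A_o=|d_o|w_o/2$, it suffices to prove $\Psi(x)\le A_o\delta$. Initially,

$$e=w(\{i\in F\text{ high}\})+\delta,\qquad s=w(\{i\in F\text{ low}\})-\delta. \tag{5.5}$$

At every Step P2, either $j$ is low or $j'$ is high. Indeed, otherwise $A_j\le B_j\le B_{j'}\le A_{j'}\le A_j$, so $j$ and $j'$ have the same interval. The two keys then order them in the same way, which gives $j=j'$, a contradiction.

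While (5.5) holds, a high $j'$ has $e>w_{j'}$. So the procedure makes preferred moves that preserve (5.5) and cost nothing, until it reaches a Step P2 at which $j$ is low and $s\le w_j$. From now on $j$ denotes this variable, and $F_0,s_0$ denote the values of $F,s$ at that moment. By (5.5), $o\notin F_0\setminus\{j\}$. So either $o=j$ or $o$ was removed by a right move, and in both cases $A_j\le A_o$.

Let $\Lambda$ be the total width of the low variables in $F_0\setminus\{j\}$. Then $\Lambda+w_j-s_0=\delta$. Each of these variables has $\psi_i\le A_jw_i$ at both bounds.

As long as $j\in F$, it has the largest right key, $s=s_0$, and $e\ge w(F\setminus\{j\})$. So a left move on a variable other than $j$ just puts that variable at its upper bound. Two cases remain.

*Case 1: $j$ is put at $l_j$, or $c=j$ and (5.3) holds.* Then the rest of $F_0$ is at upper bounds, and $\Psi(x)\le A_j\Lambda+A_j(w_j-s_0)=A_j\delta$.

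*Case 2: $j$ is put at $u_j$, or $c=j$ and (5.4) holds.* Then at some Step P2 we had $j'=j$ and the right move was not allowed. Hence $s_0\le\eta_j$, and all variables then in $F$ have $B_i\le B_j$.

Let $\sigma:=w_c-y$, or $\sigma:=0$ if the procedure returns "feasible". The variables of $F_0$ that the procedure puts at lower bounds have total width $s_0-\sigma$. By (5.2), each high one among them contributes at most $B_jw_i$.

Under (5.4), the last term of that bound is at most $B_j\sigma$. Under (5.3), we have $c\ne j$, and $c$ contributes $\psi_c(l_c)+A_cy$. This is at most $A_jw_c$ if $c$ is low, and at most $B_j\sigma$ by (5.2) if $c$ is high. Adding up and using (5.1), we get

$$\Psi(x)\le A_j\Lambda+\psi_j(u_j)+B_js_0\le A_j(\Lambda+w_j-s_0)=A_j\delta .$$

In both cases $\Psi(x)\le A_o\delta$. □

## 6 A lower bound

Fix $d$ and $b$, and regard $(a,l,u,r)$ as the input. An *algebraic decision tree of degree* $\Delta$ (cf. [3]) branches at each inner node on the sign of a polynomial of degree at most $\Delta$ in the input. We ask only that its leaf name the variables that are at their upper bounds at some KKT point.

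A *randomized* tree of depth $L$ is a probability distribution over trees of depth at most $L$. It must answer correctly with probability at least $1/2$ on each feasible input.

For fixed $d$ and $b$, every comparison made in Sects. 2–5 is affine in the input. So our algorithm is a tree of degree one.

**Theorem 6.1** *Fix $\Delta\ge1$. For all $n\ge k\ge3$ there are $d,b\in\mathbb R^n$, with exactly $k$ negative entries in $d$, for which every randomized algebraic decision tree of degree $\Delta$ has depth $\Omega(k\log k)$.*

Let $m:=\lfloor k/3\rfloor$. For $w_1,\dots,w_m>0$, consider the instance

$$\begin{aligned}\min\ &\sum_{i=1}^m\Big[x_i(w_i-x_i)+\tfrac13y_i(2w_i-y_i)+\tfrac13z_i(2w_i-z_i)\Big]\\ \text{s.t. }&\sum_{i=1}^m(x_i+y_i-z_i)=r,\qquad 0\le x_i\le w_i,\qquad 0\le y_i,z_i\le w_i/2.\end{aligned} \tag{6.1}$$

The other $n-3m$ variables have both bounds zero and suitable signs of $d_i$. The terms in $x$ come from the usual reduction of subset sum [14]. The terms in $y$ and $z$ serve to exclude unwanted KKT points.

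**Lemma 6.2** *Suppose any two of the $w_i$ differ by a factor of at least $10$, and $r=w(Z)$ for some $Z\subset\{1,\dots,m\}$. Then every KKT point of (6.1) has $x_i=w_i$ for $i\in Z$ and $x_i=0$ for $i\notin Z$.*

*Proof* Number the weights in decreasing order. Suppose $j$ is the first index at which a KKT point with multiplier $t$ violates the claim. Replacing $(x,y,z,t)$ by $(w-x,z,y,-t)$ and $Z$ by its complement if necessary, we may assume $j\in Z$.

Then $x_j<w_j$, so $t\le w_j-2x_j$. The KKT conditions also show that $y_i>0$ implies $t\ge w_i/3$, and that $t<-2w_i/3$ implies $z_i=w_i/2$. In particular, $y_i=0$ for $i<j$.

If $y_j>0$, then $x_j\le w_j/3$. If $x_j>5w_j/6$, then $z_j=w_j/2$. So in every case $x_j+y_j-z_j\le5w_j/6$. The indices $i>j$ contribute at most $\frac32\sum_{i>j}w_i<w_j/6$ to the constraint. Its left side is therefore less than $w(Z\cap\{1,\dots,j\})\le r$, a contradiction. □

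It remains to show that $Z$ is hard to find when the order of the weights is unknown. The task resembles the hidden permutation game of [1]. Widely separated infinitesimal inputs are a standard device for decision trees; see, e.g., [9].

*Proof of Theorem 6.1* Choose a permutation $\pi$ of $\{1,\dots,m\}$ and a subset $Z$ uniformly and independently. Set

$$w_{\pi(j)}:=\varepsilon^{(\Delta+1)^j},\qquad r:=w(Z).$$

We call the indicator of $\pi(j)\in Z$ the $j$th *bit*. The data of (6.1) are linear in $(w,r)$, so each test is a polynomial $Q(w,r)$ of degree at most $\Delta$. Tests that vanish identically can be omitted.

For a given tree and pair $(\pi,Z)$, the path is the same for all small $\varepsilon>0$. By Lemma 6.2, bounded convergence and averaging, some deterministic tree of depth at most $L$ outputs $Z$ for at least half of the pairs $(\pi,Z)$, for all small $\varepsilon$. To each path of this tree we append the test $r-w(Z')$, where $Z'$ is the answer at its leaf.

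*When a test is decided.* Let $Q_m:=Q$, and let $Q_{j-1}$ be the coefficient of the lowest power of $w_{\pi(j)}$ that occurs in $Q_j$. Thus $Q_j$ is a nonzero polynomial in $w_{\pi(1)},\dots,w_{\pi(j)}$ and $r$. Let $V_j$ be the polynomial obtained from $Q_j$ by substituting for $r$ the linear form $\sum_{i\le j,\,\pi(i)\in Z}w_{\pi(i)}$. We say that $Q$ is *decided at* $j$ if $V_j\not\equiv0$.

By construction, there are an integer $\nu\ge0$ and a polynomial $S$ such that

$$V_j=w_{\pi(j)}^{\nu}\big(V_{j-1}+w_{\pi(j)}S\big). \tag{6.2}$$

The outcome of the test is the sign of $V_m$. For small $\varepsilon$, this sign is found by taking lowest coefficients in $w_{\pi(m)},\dots,w_{\pi(1)}$ in turn. We use three facts.

(i) A test decided at $j$ is decided at all larger indices, and its outcome depends only on $\pi$ and the first $j$ bits. This follows from (6.2).

(ii) If a test is undecided at $j-1$ and decided at $j$, then $w_{\pi(j)}$ divides $V_j$. This also follows from (6.2).

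(iii) Given $\pi$, at most $\Delta$ patterns of the first $j$ bits leave a test undecided at $j$. Indeed, distinct patterns give distinct roots of $Q_j$ as a polynomial in $r$.

If the answer is correct, the appended test is undecided at every index.

*Many tests become decided at different indices.* Let $\mu:=\lceil\log_2\Delta\rceil+3$ and $M:=\lfloor m/\mu\rfloor$. We may assume $M\ge1$. For $j=0,\mu,\dots,(M-1)\mu$, consider the first test on the path that is undecided at $j$, if there is one. By (i), this test is determined by $\pi$ and the first $j$ bits. By (iii), the probability that it exists and is still undecided at $j+\mu$ is at most $\Delta2^{-\mu}\le1/8$. By Markov's inequality, this event occurs for fewer than $M/2$ values of $j$ with probability at least $3/4$.

Let $h:=\lceil M/2\rceil$. For at least a quarter of all pairs $(\pi,Z)$, the answer is therefore correct and there are $h$ *marked* indices with the following property. To each marked $j$ corresponds a test on the path that is undecided at $j-1$ and decided at $j$, and these tests are distinct and occur in the order of their indices.

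*Counting these pairs.* There are at most $3^L$ choices of the leaf of the original tree, and the leaf determines $Z$. There are at most $2^m$ choices of the marked indices, and at most $2^{L+1}$ choices of their tests.

Now choose $\pi(m),\pi(m-1),\dots,\pi(1)$ in this order. At a marked $j$, the polynomial $V_j$ of the corresponding test is already determined by $Z$ and $\pi(j+1),\dots,\pi(m)$. It is nonzero and has degree at most $\Delta$, so (ii) leaves at most $\Delta$ choices for $\pi(j)$. At an unmarked $j$ there are at most $j$ choices. Hence

$$\tfrac14\,2^m\,m!\ \le\ 3^L\,2^m\,2^{L+1}\,\Delta^h\,\frac{m!}{h!}.$$

Thus $6^L\ge h!/(8\Delta^h)$. Since $h=\Theta(k)$ for fixed $\Delta$, we obtain $L=\Omega(k\log k)$. □

Writing down $x$ takes $n$ steps, so the bound $O(n+k\log k)$ is optimal among algorithms whose tests have bounded degree. Theorem 6.1 makes no claim about tests of unbounded degree or about rounding operations.

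## 7 Relations with other methods

For $d>0$, the set $F$ is always empty and Step 4 is never reached. Apart from its first trial point, Algorithm 3.3 is then the median version of [10, Algorithm 3.1]. The bracket, the halving of $T$ and the bookkeeping come from [4,5,10]. The additions are Procedures 3.1 and 4.1 and the invariants of Lemma 3.5.

For $d<0$, Theorem 6.1 with $k=n$ shows that the order $n\log n$ attained by Moré and Vavasis [13] cannot be lowered with tests of bounded degree. For indefinite problems, Vavasis [16] eliminates convex variables by parametrization and treats the resulting nondifferentiable problem with a technique from computational geometry. Our final search also works with a parametrized convex part. However, it is executed only once and may return any downward crossing, so bisection suffices.

The chord solution $\bar x$ of Sect. 5 is the one used in classical duality gap estimates [2,15]. It satisfies (1.2) with $1/8$ in place of $1/4$, but it need not be a KKT point. Theorem 5.1 obtains exact local optimality while at most doubling this error bound.

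Finally, the second component of the keys is needed for degenerate data.

*Example 7.1* Minimize $-\frac14x_1^2-x_2^2+\frac12x_3^2$ subject to $x_1+x_2+x_3=0$, $0\le x_1\le4$, $0\le x_2\le1$ and $|x_3|\le5$. Both concave variables have the interval $(\beta_i,\alpha_i)=(-2,0)$. If $x_2$ is fixed at $0$, the origin minimizes the remaining problem. Yet $f$ decreases from the origin along $(0,1,-1)$. The keys prevent this error, because variable 2 is the more concave one and cannot be fixed while variable 1 is critical on this interval.
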